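# Analog Networks under Singular Noise and Their Computational Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noise with a density reduces an analog recurrent network to a finite automaton, whereas two-valued noise can leave it stronger than a Turing machine. This paper treats the singular noise that lies between these cases. Such noise need not destroy any information, so the known compactness arguments do not apply. We call a noise law *scale-filling* if, at every small scale, it contains a fair coin of that size with probability bounded below. Examples are all laws with an absolutely continuous part and all self-similar laws other than point masses, however small their dimension. Suppose that independent noise of this kind is added at every neuron, that the activation is bounded, Lipschitz and piecewise $C^1$, and that the output is read in a Lipschitz manner. We prove that the network then recognizes only regular languages, even with real weights and unlimited time. The reason is that the law of its entire future output is a Hölder function of its present state. In contrast, all of P/poly can be recognized under sufficiently small finitely supported noise, and also under a Cantor noise if the activation is only required to be Lipschitz.

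## 1. INTRODUCTION

A finite network of analog neurons can simulate a Turing machine by keeping its tape in the digits of a few activation values [SS95]. With real weights it recognizes the class P/poly in polynomial time [SS94]. How much of this power survives noise?

Two opposite answers are known. Noise with a sufficiently regular density leaves only the regular languages [MO98]. Siegelmann [Sie99] showed that two-valued noise, applied to some of the neurons, takes nothing away and may add power. It is natural to explain the difference by loss of information: a density blurs the low-order digits of the state, and a coin does not.

We show that the collapse to finite automata needs no loss of information. It occurs for Cantor-distributed noise, under which a single neuron can retain its whole input forever. What matters is that a digit can influence the output only after being magnified through all the intermediate scales. If the noise is active at each of them, no piecewise smooth dynamics can protect the digit on the way.

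### 1.1. Noisy Analog Recurrent Networks

A network of $N$ neurons reads letters $u_1,u_2,\dots$ and updates its state by

$$x_t=\sigma(Ax_{t-1}+b_{u_t}+\xi_t). \tag{1}$$

The matrix $A$ and the vectors $b_u$ are real. The activation $\sigma$ acts on each coordinate, and the standard choice is the saturated-linear function $\min(1,\max(0,y))$. The noise values $\xi_{t,i}$ are independent and have a common law $\mu$.

### 1.2. Main Results

Our main theorem concerns scale-filling $\mu$ (Definition 2.1), bounded Lipschitz piecewise $C^1$ activations, and Lipschitz readouts. Under these assumptions, every language recognized with bounded error is regular. If the support of $\mu$ is the whole line, the language is *definite*: membership depends only on a bounded number of final letters. We prove this for a wider class of systems, which includes arbitrary bounded Lipschitz $C^1$ maps. No contraction, expansion or invertibility is assumed.

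The theorem follows from a stability estimate. Two states at distance $r$ produce infinite output sequences whose laws are $O(r^\alpha)$ apart in total variation. In particular, $O(\log T)$ bits of the weights and states suffice for $T$ steps. Noiseless networks need linear precision [SS94], and logarithmic precision was obtained in [Sie99] for the coin probabilities only.

We also examine the hypotheses. The collapse fails for small finitely supported noise, for merely Lipschitz activations, and for merely measurable readouts. The stability estimate fails for a certain atomless noise of positive dimension that skips long ranges of scales. We do not classify all noise laws. The remaining cases are described in Section 8.3.

### 1.3. Earlier Noisy Models

Rabin [Rab63] proved that probabilistic automata with an isolated cut-point recognize regular languages. Casey [Cas96] and Maass and Orponen [MO98] obtained finite-state theorems for noisy analog systems. Maass and Sontag [MS99] showed that Gaussian-like noise leaves only definite languages.

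Ben-Hur, Roitershtein and Siegelmann [BRS04] unified the probabilistic results. Their hypothesis is quasi-compactness of the transition operators in total variation, which makes the reachable state distributions totally bounded. This method handles noise with an absolutely continuous part. Work on the stationary measures of general noisy maps likewise assumes a density [BGR12, PLN26]; see also the survey [BP18]. In our setting the reachable distributions can be pairwise singular (Example 3.3), so no such compactness is available.

Several ingredients of our proof come from other areas. The final inequality is of Doeblin–Fortet type [DF37]. Hairer and Mattingly [HM06] used asymptotic smoothing in place of smoothing in finite time. That repeated convolution smooths a measure at the scales where it is not concentrated is a theme of Hochman [Hoc14], Varjú [Var19], and Kittle and Kogler [KK24]. From the last two works we take the idea of extracting independent fluctuations of a prescribed size.

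Those works deal with similarities. Here the linear maps may be far from conformal or even singular, and the network chooses them after seeing the noise. Lemmas 5.1 and 5.2 overcome these two difficulties.

### 1.4. Organization of the Paper

Section 2 introduces scale-filling laws, and Section 3 the computational model. The theorems are stated in Section 4. Section 5 proves a smoothing estimate for linear systems, Section 6 transfers it to nonlinear ones, and Section 7 draws the computational conclusions. Section 8 shows the limits of the collapse.

## 2. PRELIMINARIES: NOISE LAWS

Vector norms are Euclidean, and logarithms are in base 2. We write

$$[\varphi]_\alpha=\sup_{x\ne x'}\frac{|\varphi(x)-\varphi(x')|}{|x-x'|^\alpha}.$$

A *splitting* of a law $\mu$ on $\mathbb R$ is an exchangeable pair $(\xi,\xi')$ with marginals $\mu$. It yields a representation $\xi=a+\varepsilon h$, where $a$ is the midpoint, $h=|\xi-\xi'|/2$, and $\varepsilon$ is a fair sign independent of $(a,h)$. To *cancel* a splitting on a symmetric event is to replace $\xi'$ by $\xi$ on that event. The result is again a splitting of $\mu$.

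**Definition 2.1.** A law $\mu$ is *scale-filling* if there are $c>0$ and $L\ge1$ such that, for every sufficiently small $\rho>0$, some splitting satisfies

$$\Pr(\rho/L\le|\xi-\xi'|\le\rho)\ge c. \tag{2}$$

For example, $\sum_j\pm\lambda^j$ with independent fair signs is scale-filling for every $0<\lambda<1$: flip one sign.

**Lemma 2.2.** *The following laws are scale-filling.*

1. *Every law that dominates a positive multiple of a scale-filling law.*
2. *Every law for which, with some $M>1$ and $\kappa>0$,*
$$\liminf_{\rho\to0}\ \mu\{x:\ \mu[x-M\rho,x+M\rho]\ge(1+\kappa)\,\mu[x-\rho,x+\rho]\}>0.$$
3. *Every law with a nonzero absolutely continuous part.*
4. *Every self-similar law, defined by finitely many contracting similarities, that is not a point mass.*

*Proof.* For (1), take $\xi'=\xi$ on the remaining mass.

For (2), take a uniformly shifted grid of mesh $4M\rho$, and draw $\xi'$ from $\mu$ conditioned on the cell of $\xi$. With probability $1/2$ this cell contains $[\xi-M\rho,\xi+M\rho]$. If $\xi$ also lies in the displayed set, then $\rho<|\xi-\xi'|\le4M\rho$ with conditional probability at least $\kappa/(1+\kappa)$.

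Part (3) follows from (1), (2) and Lebesgue's differentiation theorem.

For (4), compose the similarities until the contraction ratio first drops below $\rho$. This writes $\mu$ as a mixture of affine copies of itself with ratios comparable to $\rho$. Let $\xi,\xi'$ be independent samples from the same copy. ∎

By (2), a law that is not scale-filling looks discrete, around most of its points, throughout arbitrarily wide ranges of scales.

**Lemma 2.3.** *A scale-filling law is the sum of a purely atomic measure and $p\mu_0$, where $p>0$ and $\mu_0$ is an atomless scale-filling law.*

*Proof.* For any splitting and any finite set $F$ of atoms,

$$\Pr(\xi\text{ is an atom},\ 0<|\xi-\xi'|\le\rho)\le\mu(\text{atoms}\setminus F)+\sum_{a\in F}\mu\{x:0<|x-a|\le\rho\}.$$

For a suitable $F$ and all small $\rho$, this is at most $c/4$. So with probability at least $c/2$, the event in (2) occurs and neither member of the pair is an atom. Cancel the splitting when either member is an atom, and condition on $\xi$ not being one. ∎

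## 3. NOISY ANALOG SYSTEMS

### 3.1. The Model

A map between Euclidean spaces is *tame* if it is a finite composition of factors of two kinds:

- Lipschitz $C^1$ maps;
- maps that apply to one coordinate a Lipschitz function that is $C^1$ outside a finite set of *kinks*.

**Definition 3.1.** A *tame system with noise $\mu$* has a compact state space $K\subset\mathbb R^N$, an initial state, and tame maps $f_u:\mathbb R^N\to\mathbb R^N$ and $g_u:\mathbb R^N\to K$ for each letter $u$ of a finite alphabet. It evolves by

$$y_t=f_{u_t}(x_{t-1})+\xi_t,\qquad x_t=g_{u_t}(y_t), \tag{3}$$

where the $\xi_{t,i}$ are independent with law $\mu$. Its *readout* is a finite family of Lipschitz functions $\pi_o:K\to[0,1]$ with sum 1. At each time $t\ge0$ it emits a symbol $o$ with probability $\pi_o(x_t)$, using fresh randomness.

Every network (1) with a bounded, Lipschitz, piecewise $C^1$ activation has tame update maps. This includes the saturated-linear, logistic and hyperbolic tangent networks.

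**Definition 3.2.** Let the output symbols be $0$, $1$ and *wait*. A word $\omega$ is presented one letter per step and is followed by blank letters. The *verdict* is the first output other than *wait* from time $|\omega|$ on. The system *recognizes* a language if, for some $\gamma>0$, the verdict is 1 with probability at least $\frac12+\gamma$ on its members and at most $\frac12-\gamma$ on all other words.

There is no time bound. Binary data and validation neurons, as in [SS95], are a special case of this readout. So are output neurons read with a fixed margin.

### 3.2. Noise That Erases Nothing

**Example 3.3.** Let the $\xi_t$ have the middle-thirds Cantor law on $[0,1]$. Take letters $u\in\{1,2\}$ and a weight $0<a<1/8$, and put

$$x_0=0,\qquad x_t=x_{t-1}/3+au_t+\xi_t/4.$$

This is a saturated-linear neuron that never saturates. *For almost every $a$, the laws $\nu_\omega$ of the states reached on distinct words $\omega$ are pairwise singular.*

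Indeed, the noise part of $4\cdot3^nx_n$ is, modulo 1, a sum of $n$ independent Cantor variables. Its law is invariant and ergodic under multiplication by 3, being a factor of a Bernoulli shift. Its first Fourier coefficient is nonzero, so it differs from Lebesgue measure and is therefore singular. Distinct words shift the noise parts by distinct multiples of $a$. By Fubini's theorem, almost every translate of a probability measure gives no mass to a fixed Lebesgue-null set. This proves the claim.

The $\nu_\omega$ thus have disjoint Borel carriers. With an arbitrary Borel accepting set, this neuron would recognize any language without error. Some regularity of the readout is therefore indispensable.

## 4. THE MAIN RESULTS

### 4.1. Scale-Filling Noise

**Theorem 1.** *Every language recognized by a tame system with scale-filling noise is regular. If, in addition, the support of the noise is $\mathbb R$, the language is definite.*

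Under bounded noise, a saturated-linear neuron with large weights evaluates a Boolean threshold gate exactly. So for bounded scale-filling noise, saturated-linear networks recognize precisely the regular languages.

**Theorem 2.** *For every tame system with scale-filling noise there are $\alpha>0$ and $H<\infty$ with the following property. For every infinite input sequence and all $x,x'\in K$, the laws of the infinite output sequences started from $x$ and from $x'$ are at total variation distance at most $H|x-x'|^\alpha$.*

**Corollary 4.1.** *In the setting of Theorem 2, suppose that each new state is moved within $K$ by at most $\delta$, by any rule that does not use future randomness. Then the law of the output up to time $T$ changes by at most $HT\delta^\alpha$. In particular, rounding the weights, states and noise values of such a network (1) to $O(\log T)$ binary places changes it by at most $1/T$.*

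### 4.2. Limits of the Collapse

**Theorem 3.** *In each of the following settings, every binary language in* P/poly *is recognized without error and in polynomial time by a network (1).*

(a) *The activation is saturated-linear, and $\mu$ is any finitely supported law on $[-10^{-3},10^{-3}]$.*

(b) *The activation is a certain bounded Lipschitz function, and $\mu$ is a certain self-similar Cantor law.*

Without noise, bounded Lipschitz activations give no more polynomial-time power than the saturated-linear one [SS94]. Theorems 1 and 3(b) show that this robustness is lost under singular noise.

**Theorem 4.** *There are a law $\mu$ with a Hölder continuous distribution function and a tame system with noise $\mu$ that has the following property. On suitable inputs, arbitrarily close states produce output laws whose total variation distance is arbitrarily near 1.*

**TABLE I.** Saturated-linear networks with noise on every neuron

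| Noise law | Languages recognized |
|---|---|
| Finite support, small amplitude | All of P/poly, in polynomial time |
| Scale-filling, bounded support | Exactly the regular languages |
| Scale-filling, support $\mathbb R$ | Only definite languages |

## 5. LINEAR SYSTEMS

We first study a block of $m$ steps of a linear system, with lengths measured in units of the initial perturbation. At each step, a given frequency of the final state can be damped by a coin of one particular size. We show that enough coins of the right sizes are present, and then that their effects multiply.

Fix $N$, $B\ge\max(2,N)$, $c>0$, $L\ge1$ and $0<\theta<1$. Let $\chi:\mathbb R\to[0,1]$ be smooth and even, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. Let $\kappa_1$ be the function on $\mathbb R^N$ with Fourier transform $\chi(|k|)$. Choose $q\ge1$ so that

$$2^{-q}\int(1+|z|)\,|\kappa_1(z)|\,dz\le1/16. \tag{4}$$

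The block length $m$ is chosen last, and constants in $O(\cdot)$ do not depend on it. Put

$$R=B^m,\qquad\alpha=1/\log R,\qquad\text{so that }R^\alpha=2.$$

### 5.1. The Coins Cannot Be Avoided

A *profile* is a sequence $s_1,\dots,s_m$ in $[R^{-2},R^{q+2}]$ with $s_t\le B^2s_{t+1}$. Given a width $w\ge1$, we say that the integer *level* $j$ *matches* $s$ if $|\log s-jw|\le w$.

Let $\mathcal J$ be the set of levels that match some point of $[R^{-2},R^{q+2}]$, and put $\rho_j=2^{-(j+1)w}$. Then $|\mathcal J|=O(m)$, and $\rho_j\le R^2$ for $j\in\mathcal J$.

A set $\mathcal O\subseteq\{1,\dots,m\}\times\mathcal J$ is *blocking* if, for every profile, there are at least $\theta m/2$ times $t$ such that $(t,j)\in\mathcal O$ for some $j$ matching $s_t$.

**Lemma 5.1.** *There is a width $w$, independent of $m$, with the following property. Suppose that $\mathcal O$ is random, that its rows $\{j:(t,j)\in\mathcal O\}$ are independent, and that it contains each pair with probability at least $\theta$. Then $\mathcal O$ is blocking with probability at least $1-O(m)e^{-\theta m/16}$.*

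*Proof.* Along a profile, $\log s_t$ decreases by at most $2\log B$ per step and stays in an interval of length $(q+4)m\log B$. Its total variation is therefore at most $Vm$, where $V=(q+8)\log B$.

Let $j_1$ be an integer nearest to $(\log s_1)/w$. Keep $j_t=j_{t-1}$ as long as this level matches $s_t$, and otherwise round again. Between consecutive roundings, $\log s_t$ moves by some $d>w/2$, and $j_tw$ moves by at most $d+w\le3d$. Hence

$$\sum_t|j_{t+1}-j_t|\le3Vm/w. \tag{5}$$

For any $0<z<1$, the number of sequences in $\mathcal J$ satisfying (5) is at most

$$|\mathcal J|\,z^{-3Vm/w}\Big(\sum_{d\in\mathbb Z}z^{|d|}\Big)^m.$$

Choosing first $z$ small and then $w$ large makes this at most $|\mathcal J|e^{\theta m/16}$. By Chernoff's bound, a fixed sequence meets $\mathcal O$ fewer than $\theta m/2$ times with probability at most $e^{-\theta m/8}$. A union bound finishes the proof. ∎

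Fix this $w$. Since the lemma covers all profiles at once, the profile may later depend on the noise.

### 5.2. Smoothing

Call a real random variable *active at level $j$* if its law has a splitting with

$$\Pr(\rho_j/L\le|\zeta-\zeta'|\le\rho_j)\ge c/4.$$

**Lemma 5.2.** *The following holds for all sufficiently large $m$. Let the $N\times N$ matrices $J_1,\dots,J_m$ and the vector $v$ satisfy, for all $k$ and all applicable $t$,*

$$\|J_t\|\le R,\qquad|J_t^{\mathsf T}k|\le B\,|J_{t+1}^{\mathsf T}k|,\qquad|k\cdot v|\le R\,|J_t^{\mathsf T}k|. \tag{6}$$

*Let the $\zeta_{t,i}$ be independent, with $|\zeta_{t,i}|\le R^3$. Suppose that the pairs $(t,j)$ for which all of $\zeta_{t,1},\dots,\zeta_{t,N}$ are active at level $j$ form a blocking set. Then $Z=\sum_tJ_t\zeta_t$ satisfies*

$$|\mathbb E\psi(Z+v)-\mathbb E\psi(Z)|\le1/4\qquad\text{whenever }[\psi]_\alpha\le1.$$

*Proof.* If $F$ is the Fourier transform of a complex measure, write $\|F\|_*$ for the total variation norm of that measure. This norm is submultiplicative. It is invariant under invertible affine changes of variable and under multiplication by $e^{ik\cdot a}$.

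If $F$ is smooth and supported in a translate of a symmetric convex body $U$, then

$$\|F\|_*\le C_N\sup\{|\partial_{e_1}\cdots\partial_{e_d}F(k)|:\ k\in\mathbb R^N,\ 0\le d\le N+1,\ e_i\in U\}. \tag{7}$$

Indeed, by John's theorem [Joh48] we may assume that $U$ lies between the balls of radii 1 and $\sqrt N$. Integration by parts then bounds the inverse transform by a constant times $(1+|z|)^{-N-1}$ times the supremum.

*Step 1: Very high and very low frequencies.* By (6), $|v|\le R^2$ and $|Z|\le m\sqrt NR^4$. So both $Z$ and $Z+v$ have norm at most $R^5$. Subtracting $\psi(0)$ and truncating, we may assume that $|\psi|\le R^{5\alpha}=32$.

Convolve $\psi$ with the kernel whose transform is $\chi(|k|/R^q)$. By (4), this changes $\psi$ by at most $1/16$ at every point. It therefore suffices to show that

$$\big\|(e^{ik\cdot v}-1)F(k)\big\|_*\to0,\qquad\text{where }F(k)=\chi(|k|/R^q)\,\mathbb Ee^{ik\cdot Z}, \tag{8}$$

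as $m\to\infty$, uniformly in the data.

The function $(e^{is}-1)\chi(ms)$ is the transform of the difference between a smooth kernel of width $m$ and its unit translate. Its norm is $O(1/m)$, and substituting $s=k\cdot v$ does not increase the norm. Also, $\|F\|_*$ and $\|1-\chi(mk\cdot v)\|_*$ are $O(1)$. So (8) follows if $F$ agrees with a function of norm $o(1)$ on the set

$$S=\{k:\ |k|\le2R^q,\ |k\cdot v|\ge1/m\}.$$

*Step 2: A partition into polynomially many pieces.* Consider the $mN$ linear forms $\ell_{t,i}(k)=(J_t^{\mathsf T}k)_i$, omitting those that vanish identically. For each such form put $d_\ell(k)=\max(|\ell(k)|,R^{-2})$. Cut $\mathbb R^N$ by the hyperplanes

$$\ell(k)=\pm\tfrac18(5/4)^aR^{-2},\qquad a=0,1,\dots,$$

continuing until the threshold exceeds $2R^{q+1}$. There are $O(m^2)$ hyperplanes, and hence $O(m^{2N})$ regions.

Choose a point $k_n\in S$ in each closed region that meets $S$. Throughout that region, $|\ell(k-k_n)|\le d_\ell(k_n)/4$ for every $\ell$. Following the usual construction for a slowly varying metric [Hör83, §1.4], define

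$$\beta_n(k)=\prod_\ell\chi\Big(\frac{4\ell(k-k_n)}{d_\ell(k_n)}\Big),\qquad\tilde\beta_n=\beta_n\prod_{n'<n}(1-\beta_{n'}).$$

Then $\sum_n\tilde\beta_n=1$ on $S$. The function $G_n(k)=\tilde\beta_n(k)\chi(|k|/R^q)$ is supported in $k_n+U_n$, where

$$U_n=\{e:\ |e|\le4R^q,\ |\ell(e)|\le d_\ell(k_n)\text{ for all }\ell\}.$$

On the support of $\beta_n$ we have $|\ell(k-k_n)|\le d_\ell(k_n)/2$, and so $d_\ell(k)/d_\ell(k_n)\in[\frac12,\frac32]$. If the supports of $\beta_n$ and $\beta_{n'}$ meet, it follows that $d_\ell(k_n)\le3d_\ell(k_{n'})$. If they do not meet, the factor $1-\beta_{n'}$ may be omitted from $\tilde\beta_n$.

Thus every remaining factor $\chi(\cdot)$ has bounded derivatives of order at most $N+1$ along vectors of $U_n$. By Leibniz's rule, all such derivatives of $G_n$ are at most $m^{O(1)}$.

*Step 3: Exponential damping of each piece.* Fix $n$ and put $s_t=\max_i|\ell_{t,i}(k_n)|$. Since $k_n\in S$, (6) gives

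$$\frac1{\sqrt N\,mR}\le s_t\le2R^{q+1},\qquad s_t\le B\sqrt N\,s_{t+1}.$$

So $(s_t)$ is a profile when $m$ is large. Let $\mathcal T$ be the set of at least $\theta m/2$ times supplied by the blocking property, and let $j_t$ be the corresponding levels.

For $t\in\mathcal T$, choose an index $i$ attaining $s_t$, and put $\ell_t=\ell_{t,i}$. Split $\zeta_{t,i}$ at level $j_t$, cancelling when the gap is outside $[\rho_{j_t}/L,\rho_{j_t}]$. This gives independent representations $\zeta_{t,i}=a_t+\varepsilon_th_t$ with $\Pr(h_t\ne0)\ge c/4$. Averaging first over the signs, we obtain

$$\|\tilde\beta_nF\|_*\le\mathbb E\,\Big\|G_n(k)\prod_{t\in\mathcal T}\cos(h_t\ell_t(k))\Big\|_*.$$

On the support of $G_n$, $|\ell_t(k)|$ lies in $[s_t/2,3s_t/2]$. Since $j_t$ matches $s_t$, whenever $h_t\ne0$ we have

$$2^{-2w}/(4L)\le h_t|\ell_t(k)|\le3/4.$$

The corresponding cosine is then at most $\lambda=\cos(2^{-2w}/(4L))<1$ in absolute value. Moreover, $h_t|\ell_t(e)|\le h_ts_t\le1/2$ for $e\in U_n$.

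In each term of a derivative of order at most $N+1$, at most $N+1$ cosines are differentiated. Hence (7) gives

$$\|\tilde\beta_nF\|_*\le m^{O(1)}\,\mathbb E\,\lambda^{\#\{t:\,h_t\ne0\}-N-1}\le m^{O(1)}\Big(1-\frac{c(1-\lambda)}4\Big)^{\theta m/2}.$$

The sum over the $O(m^{2N})$ pieces tends to 0, which proves (8). ∎

## 6. NONLINEAR SYSTEMS

A map $\Phi$ is *strictly differentiable* at $z$ if

$$\Phi(a)-\Phi(a')=D\Phi(z)(a-a')+o(|a-a'|)\qquad\text{as }a,a'\to z.$$

The *formal Jacobian* of a tame map is computed from its factors by the chain rule, with derivative 0 assigned at kinks. A run may hit a kink with positive probability. The next lemma shows that this does no harm.

**Lemma 6.1.** *Let $\Phi$ be tame, and let the random vector $z$ have independent atomless coordinates. Almost surely, $\Phi$ is strictly differentiable at $z$, and its derivative is the formal Jacobian.*

*Proof.* Use induction on the number of factors. The chain rule settles every case except that of a Lipschitz function $\sigma$ applied to a coordinate $h$ for which $h(z)=b$ is a kink.

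Fix all coordinates but $z_i$. The set $\{z_i:h(z)=b\}$ has only countably many isolated points. At its other points, $\partial_ih$ vanishes if it exists. Hence $Dh(z)=0$ almost surely on the event $h(z)=b$. Since $\sigma$ is Lipschitz, $\sigma\circ h$ is then strictly differentiable with derivative 0. ∎

Now fix a tame system with scale-filling noise. For given input letters, let $X_t(x,\xi)$ be the state at time $t$ when the initial state is $x$ and the noise sequence is $\xi$.

**Lemma 6.2.** *There are $m\ge1$, $\alpha\in(0,1]$, $r_0\in(0,1]$ and $C$ with the following property. Let any $m$ input letters be given, together with states $x,x'$ at distance $r\in(0,r_0]$. Then there is a coupling of two copies $\xi,\tilde\xi$ of the noise sequence such that $|\tilde\xi_{t,i}-\xi_{t,i}|\le Cr$ always, and*

$$\Delta(\xi):=\sup_{[\varphi]_\alpha\le1}\Big|\mathbb E\big[\varphi(X_m(x,\tilde\xi))-\varphi(X_m(x',\tilde\xi))\ \big|\ \xi\big]\Big|$$

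*satisfies $\mathbb E\Delta\le r^\alpha/2$.*

*Proof.* Take $p$ and $\mu_0$ from Lemma 2.3. Let $c,L$ be the constants of $\mu_0$, and put $\theta=(pc/4)^N$.

Take the Lipschitz constant of every factor to be at least 1. Let $B\ge\max(2,N)$ bound the product of these constants over all factors of $g_u$ and $f_{u'}$, for any two letters $u,u'$.

Choose $m$ so large that Lemma 5.2 holds, that the failure probability in Lemma 5.1 is at most $1/16$, and that $|\mathcal J|/R\le c/2$. Since $X_m$ is $R$-Lipschitz in $x$, we always have

$$\Delta\le(Rr)^\alpha=2r^\alpha. \tag{9}$$

*The coupling.* For small $r$ and each $j\in\mathcal J$, take a splitting of $\mu_0$ that satisfies (2) with $\rho=r\rho_j$. A uniformly shifted grid of mesh $rR^3$ separates two points at distance at most $r\rho_j$ with probability at most $1/R$. So there is one shift for which, for all $j$, the event in (2) occurs inside a single cell with probability at least $c/2$. Fix that grid, and cancel the splittings on pairs in different cells.

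Call a cell *good for $j$* if the event in (2) has conditional probability at least $c/4$ in that cell. These cells have total $\mu_0$-mass at least $c/4$.

Call a time $t$ *free* if no coordinate of $\xi_t$ is an atom of $\mu$. At free times, draw each $\tilde\xi_{t,i}$ independently from $\mu_0$ conditioned on the cell of $\xi_{t,i}$. At other times put $\tilde\xi_t=\xi_t$. Then $\tilde\xi$ has the same law as $\xi$. Given $\xi$, the variables

$$\zeta_{t,i}=(\tilde\xi_{t,i}-\xi_{t,i})/r$$

are independent and bounded by $C=R^3$.

Put $(t,j)$ in $\mathcal O$ if $t$ is free and all $N$ cells at time $t$ are good for $j$. In that case all the $\zeta_{t,i}$ are conditionally active at level $j$. The rows of $\mathcal O$ are independent, and each pair is present with probability at least $\theta$. So $\mathcal O$ is blocking with probability at least $15/16$.

*Linearization.* Suppose that no $r_0$ works for these couplings. By compactness, there are a fixed block of letters and states $x^{(n)},x'^{(n)}\to x_*$, at distances $r_n\to0$, such that $\mathbb E\Delta_n>r_n^\alpha/2$. Use the same $\xi$ for every $n$.

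Condition on the set of free times and on the noise at the other times. The free coordinates are then independent with law $\mu_0$. If there is no free time, $\mathcal O$ is not blocking and we use only (9). Otherwise let $\tau$ be the first free time. We can write

$$X_m(x,\xi)=\Phi\big(G(x)+\xi_\tau,\ (\xi_t)_{t>\tau,\ t\text{ free}}\big),$$

where $G$ is $B^\tau$-Lipschitz, $\Phi$ is tame, and neither depends on the free noise. By Lemma 6.1, $\Phi$ is almost surely strictly differentiable at the point corresponding to $(x_*,\xi)$.

For $t\ge\tau$, let $J_t$ be the formal Jacobian of $y_t\mapsto x_m$ along the run from $x_*$ with noise $\xi$. For $t<\tau$, put $J_t=J_\tau$. Then $\|J_m\|\le B$, and $J_t=J_{t+1}M_t$ with $\|M_t\|\le B$. Put

$$v_n=J_\tau\big(G(x'^{(n)})-G(x^{(n)})\big)/r_n.$$

Since $|k\cdot v_n|\le B^\tau|J_\tau^{\mathsf T}k|\le R|J_t^{\mathsf T}k|$, all the conditions (6) hold.

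Let $z_n=X_m(x^{(n)},\xi)$ and $Z_n=\sum_tJ_t\zeta_t$. Strict differentiability gives

$$X_m(x^{(n)},\tilde\xi)=z_n+r_nZ_n+o(r_n),$$
$$X_m(x'^{(n)},\tilde\xi)=z_n+r_n(Z_n+v_n)+o(r_n).$$

For almost every $\xi$, the errors are uniform over the possible values of $\tilde\xi$.

Extend $\varphi$ from $K$ to $\mathbb R^N$ with the same Hölder constant. Apply Lemma 5.2, conditionally on $\xi$, to $\psi(z)=r_n^{-\alpha}\varphi(z_n+r_nz)$. Whenever the set $\mathcal O$ of the $n$th coupling is blocking, we get

$$\Delta_n/r_n^\alpha\le1/4+e_n(\xi),\qquad\text{where }e_n\to0\text{ almost surely}.$$

By (9), we may take $0\le e_n\le2$. Dominated convergence now gives

$$\limsup_n\ \mathbb E\Delta_n/r_n^\alpha\le\tfrac14+\tfrac2{16}<\tfrac12,$$

a contradiction. ∎

## 7. THE COLLAPSE TO FINITE AUTOMATA

*Proof of Theorem 2.* Let $H_T$ be the supremum of $[\,x\mapsto\Pr_x(E)\,]_\alpha$ over all input sequences and all events $E$ that depend on the first $T$ outputs. Thus $H_0=0$.

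Let $E$ depend on the first $m+T$ outputs, and let $0<r=|x-x'|\le r_0$. Use the coupling of Lemma 6.2. By the Markov property,

$$\Pr\nolimits_x(E)=\mathbb E\sum_{o=(o_0,\dots,o_{m-1})}W_o(x,\tilde\xi)\,\varphi_o(X_m(x,\tilde\xi)),$$

and similarly for $x'$. Here

$$W_o(x,\xi)=\prod_{t<m}\pi_{o_t}(X_t(x,\xi)),\qquad0\le\varphi_o\le1,\qquad[\varphi_o]_\alpha\le H_T.$$

The weights $W_o$ are Lipschitz and have sum 1. Replacing both $W_o(x,\tilde\xi)$ and $W_o(x',\tilde\xi)$ by $W_o(x,\xi)$ causes a total error of at most $C'r$, where $C'$ depends only on the system.

Given $\xi$, the function $\sum_oW_o(x,\xi)\varphi_o$ is fixed and has Hölder constant at most $H_T$. Lemma 6.2 therefore gives

$$|\Pr\nolimits_x(E)-\Pr\nolimits_{x'}(E)|\le(H_T/2+C')\,r^\alpha.$$

For $r>r_0$, the difference is at most $1\le(r/r_0)^\alpha$. Hence

$$H_{T+m}\le H_T/2+C'+r_0^{-\alpha}.$$

It follows that $H_T\le H:=2(C'+r_0^{-\alpha})$ for all $T$. The total variation distance between laws of infinite sequences is the supremum over events depending on finitely many terms, so the theorem follows. ∎

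*Proof of Corollary 4.1.* Compare the process altered at times $1,\dots,t-1$ with the process altered at times $1,\dots,t$. They can be coupled to agree before time $t$ and to be within $\delta$ at time $t$. From then on both follow (3), so their output laws differ by at most $H\delta^\alpha$. Sum over $t\le T$. Rounding to $n$ binary places in (1) is such an alteration, with $\delta=O(2^{-n})$. ∎

*Proof of Theorem 1.* Let $\nu_\omega$ be the law of the state after the word $\omega$. Let $\varphi_\eta(x)$ be the probability of verdict 1 on the word $\eta$ when the system starts from $x$. The word $\omega\eta$ receives verdict 1 with probability $\int\varphi_\eta\,d\nu_\omega$. By Theorem 2, $[\varphi_\eta]_\alpha\le H$ for all $\eta$.

We can now argue as in [Rab63]. Partition $K$ into finitely many Borel sets $K_i$ of diameter at most $\delta$, where $H\delta^\alpha<\gamma/2$. If

$$\sum_i|\nu_\omega(K_i)-\nu_{\omega'}(K_i)|<\gamma,$$

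then for every $\eta$ the probabilities for $\omega\eta$ and $\omega'\eta$ differ by less than $2\gamma$. So these two words are both in the language or both outside it. The vectors $(\nu_\omega(K_i))_i$ lie in a finite-dimensional simplex, which is totally bounded. The language therefore has finitely many Myhill–Nerode classes and is regular.

Now assume that the noise has full support. For a block $\eta$ of $m$ letters, let $P_\eta\varphi(x)=\mathbb E\varphi(X_m(x,\xi))$. Write $\operatorname{osc}\varphi=\sup\varphi-\inf\varphi$ and $D=r_0^{-\alpha}$. Lemma 6.2 gives

$$[P_\eta\varphi]_\alpha\le\tfrac12[\varphi]_\alpha+D\operatorname{osc}\varphi. \tag{10}$$

Choose $\delta$ with $(2B\delta)^\alpha=1/(8D)$. By compactness and full support, $|y_m|\le\delta$ with probability at least some $p_0>0$, whatever the state and the letters. Therefore

$$\operatorname{osc}P_\eta\varphi\le(1-p_0)\operatorname{osc}\varphi+p_0[\varphi]_\alpha/(8D). \tag{11}$$

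By (10) and (11), each $P_\eta$ multiplies $\max(\operatorname{osc}\varphi,\,[\varphi]_\alpha/(4D))$ by at most $\max(3/4,\,1-p_0/2)<1$. Apply this repeatedly to the acceptance function of the empty word. For some $n$, every word $\eta$ of length $nm$ then has $\operatorname{osc}\varphi_\eta<2\gamma$. Membership of a longer word depends only on its last $nm$ letters. ∎

## 8. NOISE THAT CAN BE OVERCOME

### 8.1. Exact Correction

*Proof of Theorem 3.* We adapt the stack encoding of [SS94, SS95].

A language in P/poly is decided in polynomial time by a finite control with finitely many stacks. One stack initially holds the infinite list of advice strings. We let the machine read three input letters per step and push them as a single symbol. The stack alphabet $\{1,\dots,27\}$ suffices.

With $\Lambda=58$, encode the stack $s_1s_2\cdots$ as

$$Q=\sum_i2s_i\Lambda^{-i}.$$

The top symbol $s$, taken to be 0 for an empty stack, is determined by $\Lambda Q\in[2s,2s+1]$. Every stack operation has the form $Q\mapsto aQ+b$ with $a\in\{1/\Lambda,1,\Lambda\}$.

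(a) Any threshold test with a positive margin can be evaluated exactly, by scaling the net input to be at most $-1$ or at least $2$. This provides noiseless Boolean gates, a counter modulo 3, and a delay line for the input.

Let $\mathcal E$ consist of 0 and all numbers $a(\xi+\xi')+\xi''$, with $a$ as above and $\xi,\xi',\xi''$ in the support of $\mu$. This is a finite subset of $(-1/8,1/8)$. Choose $0<\delta\le1/8$ smaller than every gap of $\mathcal E$.

The network has three layers arranged in a ring, and it simulates one machine step per turn. At the start of a turn, layer 0 holds the control state and, for each stack, three neurons $z_a$. Two of these are 0, and their sum with the third is

$$z=\tfrac12+\delta Q+e,\qquad e\in\mathcal E. \tag{12}$$

The closed intervals $\frac12+e+\delta[2s,2s+1]/\Lambda$ are pairwise disjoint. Layer 1 compares $z$ with thresholds that separate them. It also copies the control state and $z$.

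Layer 2 copies $z$ again, and so holds $z+\xi+\xi'$. It also has one indicator neuron for each combination of control state, input triple, and pairs $(e,s)$ for the stacks. The triple is taken from the delay line, and the first turn is idle.

Finally, $z_a$ receives $a(z+\xi+\xi')$ plus a constant selected by the indicator. If the required operation is $Q\mapsto aQ+b$, the constant is $\frac12-a(\frac12+e)+\delta b$. For the other two values of $a$ it is $-\Lambda-1$, which drives those neurons to 0. The selected neuron gets the value

$$\tfrac12+\delta(aQ+b)+a(\xi+\xi')+\xi'',$$

which again has the form (12). All the values that carry a stack stay in $(0,1)$. The counter enables the output only in the correct phase, so the contents of the layers in the other phases are irrelevant.

(b) Let $\mu$ be the law of $\sum_{j\ge1}b_j\Lambda^{-j}$, with independent fair bits $b_j$. Let $\mathcal C$ be the closed set of numbers $n+\sum_{j\ge1}d_j\Lambda^{-j}$ with $n\in\mathbb Z$ and $0\le d_j\le55$. Define $\Gamma$ on $\mathcal C$ by rounding every digit $d_j$ down to an even number.

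Two points of $\mathcal C$ that first differ in place $j\ge0$ are at least $2\Lambda^{-j}/57$ apart. Their values of $y-\Gamma(y)$ differ by at most $2\Lambda^{-j}$. So $\Gamma$ is Lipschitz. Extend it linearly across the gaps of $\mathcal C$, and use the activation $\sigma\circ\Gamma$, with $\sigma$ saturated-linear.

When the net input is a stack code, adding the noise produces no carries, and $\Gamma$ removes the noise exactly. Net inputs at most $-1$ give 0, and net inputs at least 2 give 1. The construction of (a) now works with $z=Q$ in place of (12), and with the selected constant equal to $b$. ∎

### 8.2. Noise That Skips Scales

*Proof of Theorem 4.* Let $j_k=2^{2^k}$ for $k\ge2$. Let $\mathcal S$ be the set of positive integers outside all the intervals $(j_k,4j_k]$. Let $\mu$ be the law of $\xi=\sum_{n\in\mathcal S}\pm3^{-n}$, with independent fair signs.

The set $\mathcal S$ has lower density $1/4$. So every interval of length $3^{-n}$ has mass $O(2^{-n/5})$, and the distribution function is Hölder continuous.

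Let $F(z)=\operatorname{dist}(z,2\mathbb Z)$ on $[-1,4]$, extended continuously by constants. The system has state $(x,y)\in[0,1]^2$ and is updated by

$$x^+=F(x+\xi),\qquad y^+=\begin{cases}F(x+\xi')&\text{on letter }0,\\ F(3y+\xi')&\text{on letter }1.\end{cases}$$

It emits $\pm1$ with mean $\cos\pi y$. For integers $s$ and $z\in[-1,4]$, we have $\cos(\pi sF(z))=\cos(\pi sz)$. The numbers $c_i=\mathbb E\cos(\pi3^i\xi)$ satisfy

$$|c_i|\ge\prod_{d\ge1}\cos(\pi3^{-d})>1/3.$$

Fix $j=j_k$ and $M=10^j$, and present the input $(01^j)^M$. Put $A_t=\cos(\pi3^jx_t)$. The initial states $(0,0)$ and $(3^{-j},0)$ have $A_0=1$ and $A_0=-1$, respectively.

The number $3^j\xi$ is always within $27^{-j}$ of an integer of one fixed parity. Hence, for a fixed sign $\epsilon$, we have $A_t=\epsilon^tA_0+o(1)$ uniformly over the $(j+1)M$ steps, as $k\to\infty$.

Consider a block $01^j$ that starts from the state at time $t$. Since the noise is symmetric, the output at the end of the block has conditional mean $c_0c_1\cdots c_jA_t$. Multiply this output by the sign of $c_0\cdots c_j\epsilon^t$, and sum over the blocks.

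The sum of the conditional means has the sign of $A_0$ and absolute value at least $M3^{-j-1}/2$. The remainder is a martingale with variance at most $M$. Since $\sqrt M\,3^{-j}\to\infty$, Chebyshev's inequality shows that the sign of the sum identifies the initial state with probability tending to 1. ∎

### 8.3. The Remaining Laws

By Theorem 1 and Lemma 2.2, a tame system can recognize a nonregular language only if its noise looks discrete throughout arbitrarily wide ranges of scales. Theorem 3(a) shows that small finitely supported noise does permit this.

Theorem 4 shows that an atomless noise can leave room to store a digit and read it repeatedly. There, however, the votes are counted by an outside observer. We leave open whether a tame system can itself recognize a nonregular language under some atomless noise. We also leave open which purely atomic laws with infinitely many atoms permit it.

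## REFERENCES

[BGR12] M. Braverman, A. Grigo, and C. Rojas, Noise vs computational intractability in dynamics, arXiv:1201.0488, 2012.

[BP18] O. Bournez and A. Pouly, A survey on analog models of computation, arXiv:1805.05729, 2018.

[BRS04] A. Ben-Hur, A. Roitershtein, and H. T. Siegelmann, On probabilistic analog automata, *Theoret. Comput. Sci.* **320** (2004), 449–464.

[Cas96] M. Casey, The dynamics of discrete-time computation, with application to recurrent neural networks and finite state machine extraction, *Neural Comput.* **8** (1996), 1135–1178.

[DF37] W. Doeblin and R. Fortet, Sur des chaînes à liaisons complètes, *Bull. Soc. Math. France* **65** (1937), 132–148.

[HM06] M. Hairer and J. C. Mattingly, Ergodicity of the 2D Navier–Stokes equations with degenerate stochastic forcing, *Ann. of Math.* **164** (2006), 993–1032.

[Hoc14] M. Hochman, On self-similar sets with overlaps and inverse theorems for entropy, *Ann. of Math.* **180** (2014), 773–822.

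[Hör83] L. Hörmander, "The Analysis of Linear Partial Differential Operators I," Springer-Verlag, Berlin, 1983.

[Joh48] F. John, Extremum problems with inequalities as subsidiary conditions, *in* "Studies and Essays Presented to R. Courant," pp. 187–204, Interscience, New York, 1948.

[KK24] S. Kittle and C. Kogler, On absolute continuity of inhomogeneous and contracting on average self-similar measures, arXiv:2409.18936, 2024.

[MO98] W. Maass and P. Orponen, On the effect of analog noise in discrete-time analog computations, *Neural Comput.* **10** (1998), 1071–1095.

[MS99] W. Maass and E. D. Sontag, Analog neural nets with Gaussian or other common noise distributions cannot recognize arbitrary regular languages, *Neural Comput.* **11** (1999), 771–782.

[PLN26] M. J. Pacifico, R. Bioni Liberalquino, and I. Nisoli, Stationary densities of random maps with additive BV noise: existence, regularity and certified Ulam approximation, arXiv:2612.06793, 2026.

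[Rab63] M. O. Rabin, Probabilistic automata, *Inform. and Control* **6** (1963), 230–245.

[Sie99] H. T. Siegelmann, Stochastic analog networks and computational complexity, *J. Complexity* **15** (1999), 451–475.

[SS94] H. T. Siegelmann and E. D. Sontag, Analog computation via neural networks, *Theoret. Comput. Sci.* **131** (1994), 331–360.

[SS95] H. T. Siegelmann and E. D. Sontag, On the computational power of neural nets, *J. Comput. System Sci.* **50** (1995), 132–150.

[Var19] P. P. Varjú, Absolute continuity of Bernoulli convolutions for algebraic parameters, *J. Amer. Math. Soc.* **32** (2019), 351–397.
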